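# Facets of the STS Polytope Generated from Finite Groups, and When They Are Facets of the ATS Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality for the symmetric traveling salesman (STS) polytope becomes one for the asymmetric (ATS) polytope when each edge is replaced by two arcs. Many classical facets remain facets under this operation. We develop a procedure that builds STS facets from a finite abelian group and controls their behavior in both polytopes.

For each group and all sufficiently large $n$, every nontrivial facet of Gomory's master polyhedron with nonzero right hand side yields, by a closed formula, a facet of both polytopes on $n$ nodes. In contrast, for all large $n$ some STS facet becomes an ATS face of codimension $\Omega(n^2)$. This is the largest possible order, and the loss survives any cloning of nodes. Finally, given an inequality promised to define an STS facet, it is NP-complete to decide whether it also defines an ATS facet.

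## 1 Introduction

The traveling salesman problem asks for a cheapest Hamilton cycle, or *tour*, in a complete undirected or directed graph. The convex hulls of the tours on $n$ nodes are the polytopes $STS(n)$ and $ATS(n)$. Their affine hulls are given by the degree equations, and their dimensions are $n(n-3)/2$ and $n^2-3n+1$ [9]. This paper concerns how their facets are related.

Balas, Carr, Fischetti and Simonetti [1], building on [3], pass from ATS facets to STS facets. They split each node into two nodes joined by a twin edge, and then lift sequentially. The outcome depends on the lifting sequence, and they find closed formulas for two classes.

The opposite passage looks simpler. The *directed version* of an STS inequality gives both arcs of an edge the coefficient of that edge. It is valid whenever the original is. Whether it defines a facet has been studied class by class. Fischetti [7] treated clique trees, and Chopra and Rinaldi [6] studied the graphical relaxation. Queyranne and Wang [12] gave positive answers for path, wheelbarrow, chain and ladder inequalities, and found only four exceptional types for $n\le 8$. One might therefore expect failures to be slight, or to disappear after cloning nodes, or at least to be easy to recognize.

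We obtain a large new family of common facets, and we show that all three expectations are false.

1. Fix a finite abelian group and a nonzero right hand side. For all large $n$, the nontrivial facets of Gomory's master polyhedron [8] correspond bijectively to the facets of $STS(n)$ containing a certain face. The same holds for $ATS(n)$ (Theorem 3).
2. For all large $n$, some facet of $STS(n)$ has a directed version of codimension $\Omega(n^2)$, and no cloning of nodes reduces it below this bound (Theorem 5).
3. Deciding whether the directed version of a given STS facet is an ATS facet is NP-complete (Theorem 6).

Our building blocks come from [1]. They are twin edges, and the set formed by two twin edges whose subtour constraint is used there to derive the symCAT inequalities. Deriving TSP inequalities from a congruence is the idea behind mod-$k$ cuts; see Caprara, Fischetti and Letchford [5]. What is new here is that the blocks can be arranged so that a prescribed group relation is the only local obstruction to completing a tour. The universality theorem of Billera and Sarangarajan [4] concerns faces and does not give facets. The hardness of facet recognition [11] does not cover inputs already known to be STS facets. We make no attempt to keep the number of nodes small.

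Section 2 describes the procedure, and Section 3 applies it to Gomory's facets. Section 4 introduces the *rebate inequalities*, whose directed versions are analyzed in Section 5.

## 2 Attaching a Finite Group to the STSP

Let $\Gamma$ be a finite abelian group and $b\in\Gamma\setminus\{0\}$. Fix a generating set $C$ of *labels* with $0\in C=-C$. Let $M$ be the quotient of $\mathbf Z^C$ by the vectors $e_0$ and $e_g+e_{-g}$, $g\in C$.

A *presentation* is a set $\mathcal Q=-\mathcal Q$ of quadruples $Q=(g_1,g_2,g_3,g_4)$ of labels. Each quadruple has $g_1+g_2=g_3+g_4$ and at most one zero entry, and the elements
$$r_Q=e_{g_1}+e_{g_2}-e_{g_3}-e_{g_4}$$
must generate the kernel of the map $M\to\Gamma$, $e_g\mapsto g$. We fix a presentation.

The node set $V$ consists of a possibly empty set $U$ of unlabeled nodes, together with disjoint *blocks*. Each node $v$ of a block has a label $\lambda(v)$, and we write $\lambda(vw)=\lambda(v)+\lambda(w)$. There are three sorts of blocks.

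- A *plain node* has label $0$.
- A *twin* of type $g\ne0$ has two nodes, labeled $g$ and $0$, joined by a *twin edge*.
- A *square* of type $Q$ has nodes $v_1,\dots,v_4$ labeled $g_1,\dots,g_4$. Its *twin edges* are $v_1v_3,v_2v_4$, its *rungs* are $v_1v_2,v_3v_4$, and its *diagonals* are $v_1v_4,v_2v_3$. We put $t=g_1+g_2$.

A *normal state* of a block consists of its twin edges and, for a square, one rung. It is a path through the block, and any given node of the block is an end of some normal state. An edge $e$ between different blocks is *neutral* if $\lambda(e)=0$.

We use the following *variables* $\xi_j$. They are nonnegative integers on every tour and every linear forest (disjoint union of paths). Each has a *charge* in $C+C$.

| Variable | Charge |
|---|---|
| $x_e$, for $e$ joining different blocks | $\lambda(e)$ |
| $1-x_e$, for $e$ the edge of a twin | $-\lambda(e)$ |
| $3-x(E(S))$, for a square $S$ | $-t$ |
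| $1-x_e$, for a twin edge of a square | $t-\lambda(e)$ |
| $x_e$, for a diagonal of a square | $\lambda(e)-t$ |
| $x_{uv}$, for $u\in U$, $v\notin U$ | $\lambda(v)$ |
| $x_{uu'}$, for $u,u'\in U$ | $0$ |

The *kind* of a variable in the first five rows is its charge. In the last two rows it is $(u,\lambda(v))$ and $uu'$, respectively. For every edge set,
$$\sum_{v\notin U}(2-\deg v)\lambda(v)+\sum_j\xi_j\,\mathrm{charge}(j)=\sum_{\text{twins}}g+\sum_{\text{squares}}t. \tag{1}$$
Indeed, each $x_e$ cancels on the left, and the remaining constants give the right side. We will choose the blocks so that the right side is $b$.

A *plan* consists of a linear forest on $U$, a multiset of $2-\deg u$ labels at each $u\in U$, and a multiset of nonzero charges from $C+C$. Its labels and charges must sum to $b$. By (1), listing the kinds of the variables of a tour with multiplicity, and discarding the kind $0$, gives a plan.

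Assign a cost $c$ to each kind, with $c(0)=0$. If every plan costs at least $\gamma$, then
$$\sum_j c(\mathrm{kind}(j))\,\xi_j\ \ge\ \gamma \tag{2}$$
is valid for the STS polytope on $V$. Plans and tours of cost $\gamma$ are called *tight*.

### 2.1 Turning plans into tours

A plan has *load at most $\ell$* if its charges can be written as sums of two labels so that, counting also the labels at $U$, each nonzero label is used at most $\ell$ times.

Fix $\ell\ge1$, put $\ell'=\ell+10$, and choose a multiset $B$ of nonzero labels with sum $b$. Let $s=\ell'+r$, where the constant $r$ is specified in the next proof. We take:

- $4s$ squares of each type $Q\in\mathcal Q$;
- $2\sigma_g+4\ell'$ twins of each type $g$, where $\sigma_g$ is the number of square nodes labeled $g$;
- one additional twin for each member of $B$;
- any number of plain nodes that is at least $\ell|C|+2|U|+10$.

Since $\mathcal Q=-\mathcal Q$, we have $\sigma_g=\sigma_{-g}$, and the right side of (1) is $b$.

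A *fragment* is a linear forest on $U$ and some of the blocks, with at most $\ell'$ twins or squares of each type. Its nodes in $U$ must have degree two. Its total charge, computed from its own blocks and edges, must be $b$. A *cap* is a neutral edge to the nonzero node of a twin, together with the edge of that twin.

**Lemma 1** *Every fragment extends to a spanning linear forest whose path ends all have label $0$. The other blocks are put in normal states, all further edges are neutral, and the paths of the fragment are extended only by caps. Joining the paths in any order and direction by neutral edges gives a tour.*

**Proof:** Call $\sum_{v\notin U}(2-\deg v)e_{\lambda(v)}\in M$ the *imbalance*. First put all blocks in normal states, with half the squares of each type using each rung. The imbalance is then $\sum_{g\in B}e_g$. Now substitute the fragment for its blocks. The new imbalance belongs to a finite set independent of $s$, and by (1) it lies in the kernel of $M\to\Gamma$.

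Choose $r\ge1$ so that each such imbalance equals $\sum n_Qr_Q$ with all $|n_Q|\le r$. For later use, require also that the lattice
$$\Lambda=\{n\in\mathbf Z^{\mathcal Q}:\textstyle\sum n_Qr_Q=0\}$$
has generators with all entries at most $r$ in absolute value.

Switching the rung of a square changes the imbalance by $\pm r_Q$. We can therefore make the imbalance zero by switching squares outside the fragment. At least $r$ outside squares of each type remain in each state.

At most $2\sigma_g+2\ell'$ path ends labeled $g\neq0$ lie in squares or in the fragment, where an isolated node counts twice. Cap each with a separate outside twin. The imbalance is still zero, so the unused twins can be joined in pairs of opposite types. No cycle is formed, and all ends now have label $0$. Each block has at most one node labeled $0$, so the edges joining these ends are neutral. □

If $2\Gamma=0$, then $2M=0$, so we may take $r=2$ and $B$ without repetitions. For fixed $\ell$, the smallest allowed $|V|$ is then
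$$O(|C|+|\mathcal Q|+|U|). \tag{3}$$

Every plan of load at most $\ell$ is the plan of a tour. To see this, give each use of a nonzero label its own twin, and each use of $0$ its own plain node. Join these nodes as the plan prescribes, and apply Lemma 1. We can do so while reserving any ten blocks for other purposes.

Each variable not involving $U$ has a *seed*. This is a linear forest on one or two blocks in which that variable is $1$ and all others are $0$. For an edge between blocks, use the edge with suitable normal states. For a twin, omit its edge. For the three sorts of square variables, use respectively:

- the two twin edges alone;
- both rungs and the other twin edge;
- both twin edges and the diagonal.

### 2.2 Equations of the STS face

For the rest of this section we assume:

$(*)$ *Every plan costs at least $\gamma$, and every kind other than $0$ occurs in a tight plan of load at most $\ell$.*

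**Theorem 1** *Every edge lies in a tight tour of (2). Every equation satisfied by all tight tours is, up to degree equations, of the form*
$$\sum_j\rho(\mathrm{kind}(j))\,\xi_j=\rho_0,\qquad\rho(0)=0. \tag{4}$$
*The corresponding equation holds for all tight plans of load at most $\ell$.*

**Proof:** A seed of nonzero charge can replace one occurrence of that charge in a realized tight plan. A seed of charge zero can be added to any realized tight plan. An edge $uv$ can realize the kind $(u,\lambda(v))$, with the block of $v$ in a normal state. Together with $(*)$ and the freedom to prescribe normal states, this proves the first assertion.

Let $dx=d_0$ hold for all tight tours.

*Step 1: neutral edges.* Let $v,v'$ have label $g$ and $w,w'$ have label $-g$, in four different blocks. Choose normal states having these nodes as ends. Join the far ends of the blocks of $w$ and $w'$ by neutral edges through at most two twins. Add $vw$ and $v'w'$, and complete this together with a tight plan. Replacing $vw,v'w'$ by $vw',v'w$ gives another tight tour. Hence
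$$d_{vw}+d_{v'w'}=d_{vw'}+d_{v'w}. \tag{5}$$

If $g\ne-g$, fix twin nodes $v',w'$ labeled $g,-g$. Use degree equations to make $d$ zero on the neutral edges at $v'$ and $w'$. By (5), $d$ vanishes on all neutral edges with these labels.

If $g=-g$, fix three nodes $p_1,p_2,p_3$ labeled $g$, taken from twins if $g\ne0$ and plain otherwise. Make $d$ zero on their triangle and on all neutral edges at $p_1$. Then (5) gives zero on the neutral edges at $p_2$, and then on all neutral edges with this label.

*Step 2: rungs.* The five variables of a square $S$, together with $x_{v_1v_2}$, are affine coordinates for its six edges. Thus
$$dx=\text{constant}+\sum_j d_j\xi_j+\sum_S\theta_Sx_{v_1v_2},\qquad\theta_S=d_{v_1v_2}-d_{v_3v_4}.$$
Realize a tight plan on twins and plain nodes. In Lemma 1, any choice of rungs with imbalance zero can be completed.

Exchanging the states of two squares of the same type shows that $\theta_S$ depends only on the type $Q$. Switching squares according to a generator $n$ of $\Lambda$ gives $\sum n_Q\theta_Q=0$. So $r_Q\mapsto\theta_Q$ defines a homomorphism on a subgroup of $M$. Since $\mathbf R$ is divisible, it extends to $\mu:M\to\mathbf R$. Subtract $\mu(e_{\lambda(v)})$ times the degree equation of each labeled node $v$. Neutral edges keep coefficient zero, and every $\theta_S$ becomes zero.

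*Step 3: the remaining variables.* Adding a seed of charge zero to a tight plan shows that its variable has $d_j=0$. If two variables have the same nonzero charge, use their seeds in turn in the same realized tight plan. This gives equal coefficients. The same comparison applies to edges $uv,uv'$ with $\lambda(v)=\lambda(v')$. We obtain (4), and the last assertion follows by realizing plans. □

### 2.3 Equations of the ATS face

For $u\in U$, let $H_u$ be the graph on $C$ that joins $g$ and $h$ when they are the two labels at $u$ in some tight plan of load at most $\ell$.

**Theorem 2** *Suppose that every $H_u$ is connected, and that every pair of nodes of $U$ is the only edge of some tight plan of load at most $\ell$. Then every equation satisfied by all tight directed tours is, up to degree equations, symmetric. In particular, if (2) defines an STS facet, its directed version defines an ATS facet.*

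The hypotheses are vacuous when $U=\emptyset$.

**Proof:** Tight directed tours can be reversed. So the antisymmetric part $d$ of the equation sums to zero on each of them. The degree equations allow us to add $p_w-p_v$ to $d(v,w)$, for arbitrary node potentials $p$. We show that this can make $d$ zero.

Fix a plain node $z$, and choose potentials so that $d(z,v)=0$ for all other nodes $v$ labeled $0$. Let $v,w$ be two such nodes, and take two more plain nodes $v',w'$. By Lemma 1 there is a tight spanning forest in which $v,w$ end different paths and $z,v',w'$ are isolated. When joining the paths, we may put $z$ between $v$ and $w$, or between $v'$ and $w'$. Comparing the two tours gives $d(v,w)=d(v',w')$. Interchanging $v'$ and $w'$ gives $d(v,w)=0$.

Each path in a tight forest from Lemma 1 can be reversed on its own. Therefore $d$ sums to zero on each such path.

Choose the potentials of the nonzero twin nodes so that the edges of twins have $d=0$. Paths made of two twins of opposite types show that the neutral edges between twins have $d=0$.

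Next let $v$ be a square node with nonzero label. Take a normal state ending at $v$, cap its far end if needed, and vary the cap at $v$. This shows that $d$ has the same value on all caps at $v$. Choose $p_v$ to make this value zero. Now $d$ vanishes on every cap, so it sums to zero on every path of every tight fragment.

Apply this to the seeds and normal states. The seed of $3-x(E(S))$ gives $d=0$ on each twin edge of $S$. The normal states then give $d=0$ on the rungs. The other seeds give $d=0$ on the diagonals and on all edges between blocks.

Finally, if $g,h$ are adjacent in $H_u$, then $d(u,v)=d(u,w)$ for all nodes $v,w$ in different blocks with labels $g,h$. By connectivity, $d(u,\cdot)$ is constant on the labeled nodes, and we choose $p_u$ to make it zero. A tight plan whose only edge is $uu'$ then gives $d(u,u')=0$. □

## 3 TSP Analogues of Gomory's Facets

Gomory's *master polyhedron* is
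$$P(\Gamma,b)=\operatorname{conv}\Big\{y\in\mathbf Z_+^{\Gamma\setminus\{0\}}:\sum_a y_a\,a=b\Big\}.$$
Let $\Pi$ be the polytope of functions $\pi:\Gamma\to\mathbf R_+$ satisfying, for all $a,a'$,
$$\pi(0)=0,\qquad\pi(a)+\pi(b-a)=1,\qquad\pi(a)+\pi(a')\ge\pi(a+a').$$
Gomory [8] proved that the *nontrivial* facets of $P(\Gamma,b)$, those other than $y_a\ge0$, are exactly $\sum\pi(a)y_a\ge1$ for the vertices $\pi$ of $\Pi$.

Take $C=\Gamma$, $U=\emptyset$, $\ell=3$, and
$$\mathcal Q=\{(g,h,g+h,0):\ g,h,g+h\ne0\}.$$
Modulo the $r_Q$, the map $g\mapsto e_g$ is additive, so this is a presentation. With $c=\pi$ and $\gamma=1$, inequality (2) reads
$$
\begin{aligned}
&\sum_{e\text{ between blocks}}\pi(\lambda(e))x_e+\sum_{e\text{ edge of a twin}}\pi(-\lambda(e))(1-x_e)\\
&+\sum_{\text{squares }S}\Big[\pi(-t)\big(3-x(E(S))\big)+\sum_{e\text{ twin edge of }S}\pi(t-\lambda(e))(1-x_e)+\sum_{e\text{ diagonal of }S}\pi(\lambda(e)-t)x_e\Big]\ge1.
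\end{aligned}\tag{6}
$$
It is valid for every $\pi\in\Pi$, by subadditivity. For $\Gamma=\mathbf Z_2$ there are no squares, and (6) is a 2-matching inequality.

**Theorem 3** *Let $\Gamma$ be a finite abelian group and $b\neq0$. For all sufficiently large $n$, inequality (6) defines a facet of $STS(n)$ for every nontrivial facet $\pi$ of $P(\Gamma,b)$. Different $\pi$ give different facets, and no other facet of $STS(n)$ contains their intersection. The same statements hold for the directed versions in $ATS(n)$.*

**Proof:** Every large $n$ is reached by adding plain nodes. Let $\pi^\circ$ be the average of the vertices of $\Pi$, and let $\Phi$ be the face defined by (6) for $\pi^\circ$. Then $\Phi$ is the intersection of the faces defined by the vertices of $\Pi$. The plans $\{b\}$ and $\{a,b-a\}$ are tight, so $(*)$ holds.

Consider any valid inequality that is tight on $\Phi$. By Theorem 1 it is equivalent to (6) with a function $\rho$ in place of $\pi$ and a right hand side $\rho_0$, where
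$$\rho(0)=0,\qquad\rho(a)+\rho(b-a)=\rho_0.$$
Every plan $\{a,a',b-a-a'\}$, with zeros omitted, has load at most three and is realized by a tour. Validity on these tours makes $\rho$ subadditive. Since each element has finite order, $\rho\ge0$. Hence $\rho$ lies in the cone over $\Pi$. Conversely, every member of this cone gives a valid inequality that is tight on $\Phi$.

If the equation associated with a function $\rho$ holds for all tours, the same plans show that $\rho$ is additive, and so $\rho=0$. Thus, modulo degree equations, the cone of valid inequalities tight on $\Phi$ is linearly isomorphic to the cone over $\Pi$. The extreme rays of the first cone are the facets containing $\Phi$. Those of the second are the vertices of $\Pi$.

By Theorem 2, every ATS inequality tight on the directed tours of $\Phi$ is equivalent to a symmetric one. The corresponding cone for $ATS(n)$ is therefore the same. □

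## 4 Rebate Inequalities

We now use the unlabeled nodes. Let $\Gamma$ be the group of subsets of a finite set $X$ under symmetric difference, and let $b=X$. Elements of $X$ are *light*, of weight $1$, or *heavy*, of weight $2$. We write $\|g\|$ for the weight of a set $g$. The data are as follows.

- $U=\{u_i:i\in I\}$, with $m=|I|\ge2$.
- $X$ is partitioned into sets $L$, $Z$ and $K_i$, $i\in I$. We require $\|L\|\ge9$, and each $K_i$ is a $6\times6$ array of heavy elements.
- Node $u_i$ has a *domain* $D_i=L\cup Z_i\cup K_i$, where the sets $Z_i\subseteq Z$ cover $Z$. The *trace* of a label $g$ at $u_i$ is $g\cap D_i$.
- $G$ is a graph on the light elements with no bipartite component. Each of its edges lies in some domain. The set $L$ contains a heavy element or an edge of $G$.
- Certain subsets of $X$ are *shortcuts*. A shortcut $D$ has one *owner* $i$, with $L\cup K_i\subseteq D$ and $\|D_i\setminus D\|\le2$. Each $D_i$ is a shortcut owned by $i$. A shortcut is *ordinary* if it lies in its owner's domain, and at most one shortcut is not ordinary.

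Split each shortcut $D$ into parts $P_1,\dots,P_6$. For $k=2,\dots,6$, the part $P_k$ is row $k$ of the owner's array if $D$ is ordinary. Otherwise it consists of the elements of $D$ in column $k$ of any array. The rest of $D$ is $P_1$. Order $X$ with $L$ first. The labels are:

- the empty set, the singletons and the edges of $G$;
- the initial segments of all parts;
- the *halves* $P_1\cup P_2\cup P_3$ and $P_4\cup P_5\cup P_6$ of all shortcuts.

Every label $g$ with at least two elements is a disjoint union of two or three smaller nonempty labels. Choose one such decomposition, and put $(h,h',g,\emptyset)$ or $(h,h',h'',g)$ in $\mathcal Q$ accordingly. These relations express every $e_g$ through singletons, so they form a presentation, with $|\mathcal Q|\le|C|$. We take $\ell=4$.

Each shortcut is the sum of its two halves. We also have the following property.

(R) *Every label misses at least two elements of each $K_i$. So does every sum of two labels that is not a shortcut.*

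Indeed, a label other than a half meets $K_i$ within one row or column, and a half meets it within three rows or three columns. So two labels leave at least two elements of $K_i$ uncovered, unless they are a first and a second half meeting $K_i$, both by rows or both by columns. In that case their sum is a shortcut, because ordinary shortcuts with the same owner share their second half.

A shortcut $D$ owned by $i$ has *rebate* $4-\|D_i\setminus D\|$. Other charges have rebate zero. Put $\tau_i(g)=\min\{2,\|g\cap D_i\|\}$. The *rebate inequality* is (2) with
$$c(a)=\|a\|-\operatorname{rebate}(a),\quad c(u_i,g)=\|g\|-\tau_i(g),\quad c(u_iu_l)=-2,\quad\gamma=\|X\|-4m. \tag{7}$$

### 4.1 Proof that rebate inequalities are valid

Call the charges and labels of a plan its *pieces*. Each element of $X$ lies in an odd number of pieces.

**Lemma 2** *Every plan costs at least $\gamma$. A plan is tight exactly in the following two cases.*

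*(a) It has no shortcut and no edge, its pieces are disjoint, and each label at each $u_l$ has $\tau_l=2$.*

*(b) It has exactly one shortcut $D$, owned by some $i$, and:*

- *every element outside $D_i$ lies in exactly one piece;*
- *no piece other than $D$ and the labels at $u_i$ meets $D_i$;*
- *the labels at $u_i$ have traces of weight at most two;*
- *each label at each $u_l\ne u_i$ has $\tau_l=2$, and every edge is incident with $u_i$.*

*In case (b), the traces of the labels at $u_i$ sum to $D_i\setminus D$.*

**Proof:** Let $E\ge0$ be the total weight of the pieces minus $\|X\|$. A plan with $e$ edges has $2m-2e$ labels, so
$$\text{cost}-\gamma=E-\text{rebates}+\sum_{\text{labels }(u_l,g)}(2-\tau_l(g))+2e. \tag{8}$$
With no shortcut, all terms are nonnegative, which gives (a). With $k\ge2$ shortcuts, counted with multiplicity, we have $E\ge(k-1)\|L\|>4k$, so (8) is positive.

Suppose there is one shortcut $D$, owned by $i$. Let $E'$ be the contribution to $E$ of the elements outside $D_i$. Then
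$$E-\operatorname{rebate}(D)=E'+\sum_{\text{other pieces }a}\|a\cap D_i\|-4.$$
The labels and edges at $u_i$ contribute $4-\sum_{g\text{ at }u_i}\tau_i(g)$ to the last two terms of (8). Hence (8) is the sum of the following nonnegative quantities:

- $E'$;
- $\|a\cap D_i\|$, for each piece $a$ other than $D$ and the labels at $u_i$;
- $\|g\cap D_i\|-\tau_i(g)$, for each label $g$ at $u_i$;
- $2-\tau_l(g)$, for each label $g$ at another node $u_l$;
- $2$, for each edge not incident with $u_i$.

They all vanish exactly in case (b). The last assertion follows from parity. □

### 4.2 Proof that rebate inequalities are facets

We describe a plan by listing only some of its pieces and edges. Each missing label at a node $u_l$ is then a separate uncovered singleton of $K_l$. Each element still uncovered becomes a singleton charge. By (R) and Lemma 2, the following give tight plans of load at most four.

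- **(P1)** A charge $a$ that is not a shortcut.
- **(P2)** At $u_i$, a label $g$ with $\tau_i(g)=2$ and a singleton of $K_i\setminus g$.
- **(P3)** The shortcut $D_i$, with labels $g$ and $g\cap D_i$ at $u_i$. Here either $\tau_i(g)\le1$, or $g\subseteq D_i$ and $\|g\|=2$.
- **(P4)** The shortcut $D_i$, an edge $u_iu_l$, and the label $\emptyset$ at $u_i$.

**Theorem 4** *If every shortcut occurs in a tight plan of load at most four, then the rebate inequality defines a facet of the STS polytope.*

**Proof:** The hypothesis and (P1)–(P4) give $(*)$. By Theorem 1, it suffices to consider an equation $(\rho,\rho_0)$ of the form (4). Using the degree equations at $U$, assume $\rho(u_i,\emptyset)=0$. Put $\omega(g)=\sum_{k\in g}\rho(\{k\})$.

In (P1), splitting $a$ into singletons gives $\rho(a)=\omega(a)$ for every charge that is not a shortcut.

In (P2), compare $g$ with another singleton of $K_i\setminus g$, keeping all other labels fixed. Comparing also the singletons of $K_i$ with one another, we find a constant $\varepsilon_i$ with
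$$\rho(u_i,g)=\omega(g)-\varepsilon_i\qquad\text{whenever }\tau_i(g)=2. \tag{9}$$
Moreover, $\rho_0=\omega(X)-2\sum_i\varepsilon_i$.

Comparing (P3) for $g$ with (P3) for $\emptyset$ gives
$$\rho(u_i,g)+\rho(u_i,g\cap D_i)=\omega(g\setminus D_i). \tag{10}$$
So $\rho(u_i,g)=0$ for every label $g\subseteq D_i$ of weight at most two. If the weight is exactly two, (9) gives $\omega(g)=\varepsilon_i$.

The set $L$ contains a label of weight two, so all $\varepsilon_i$ have a common value $\varepsilon$. Thus $\omega=\varepsilon$ on every heavy singleton and every edge of $G$. Since $G$ has no bipartite component, $\omega=\varepsilon/2$ on every light singleton.

Subtract $\varepsilon/2$ times $(c,\gamma)$. Now $\omega$, $\varepsilon$ and $\rho_0$ are zero. By (9) and (10), all $\rho(u_i,g)$ are zero. Plan (P3) gives $\rho(D_i)=0$, and (P4) gives $\rho(u_iu_l)=0$. Any other shortcut occurs in a tight plan whose remaining terms are zero, so its coefficient is zero too.

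Thus every equation of the face is a combination of degree equations and the equation of (2). The face is proper: add two copies of a singleton charge to a plan (P2), and realize the result as a tour. □

## 5 Directed Versions of Rebate Inequalities

We first recall cloning [2, 10]. By adding degree equations, any STS inequality $cx\ge\gamma$ can be put in *tight triangular form*. This means that for each node $v$, the minimum of $c_{av}+c_{vb}-c_{ab}$ over distinct $a,b\ne v$ is zero. In this form $c$ is nonnegative and satisfies the triangle inequality.

A *cloning* replaces each node by one or more copies. Edges between copies of the same node get coefficient zero, other edges inherit their coefficients, and the right hand side stays the same. The original inequality counts as one of its own clonings.

For a light element $j\in D_i$, let $S_{ij}$ be the set of labeled nodes whose label has trace $\{j\}$ at $u_i$. Call $(i,j)$ a *lock* if, in every tight tour, $u_i$ has zero or two neighbors in $S_{ij}$.

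**Lemma 3** *Suppose that a rebate inequality satisfies the hypothesis of Theorem 4 and has $k$ locks. Then the directed version of each of its clonings defines an ATS face of codimension at least $k+1$.*

**Proof:** Put the inequality in tight triangular form. Fix a lock, and write $u=u_i$ and $S=S_{ij}$. Let $f(u,v)=1$ and $f(v,u)=-1$ for $v\in S$, and let $f$ be zero elsewhere. Then $f$ sums to zero on every tight directed tour.

We claim that for distinct nodes $a,v,b$,
$$c_{av}+c_{vb}=c_{ab}\quad\Longrightarrow\quad f(a,v)+f(v,b)=f(a,b). \tag{11}$$
This is clear unless $u$ is one of the three. In that case we must show that the other two are both in $S$ or both outside it. By Theorem 1, some tight tour contains $ab$. Moving $v$ between $a$ and $b$ does not increase the cost, so it gives another tight tour.

If $u=v$, the neighbors of $u$ in the new tour are $a,b$, and the claim follows. If $u=a$, let $b,w$ be its neighbors in the old tour. Either $w=v$, or its new neighbors are $v,w$. In both cases $b$ and $v$ are on the same side of $S$. The case $u=b$ is symmetric. This proves (11).

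A tight directed tour of a cloning projects to a spanning closed walk of cost $\gamma$. Delete repeated visits one at a time. No deletion increases the cost, and the final tour costs at least $\gamma$. So every deletion preserves the cost. It also preserves the sum of $f$: use (11) if the three nodes involved are distinct, and antisymmetry otherwise. Hence $f$, extended to the copies, sums to zero on every tight directed tour of the cloning.

It remains to check independence. Suppose a combination of these $k$ equations and the equation of the cloning holds for all directed tours. By reversal, so do its symmetric and antisymmetric parts. The symmetric part is zero, since the cloning has a tour that is not tight. The antisymmetric part has the form $p_w-p_v$. It vanishes between copies of labeled nodes, and between copies of $U$ and copies of plain nodes. So $p$ is constant. The $k$ functions $f$ have disjoint nonempty supports, so all multipliers are zero. □

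### 5.1 Proof that the loss of dimension can be quadratic

The directed version of an STS facet projects onto that facet. Its codimension is therefore at most $\binom{n-1}{2}+1$. This order of magnitude is attained.

**Theorem 5** *There is an $\epsilon>0$ such that, for every sufficiently large $n$, some facet of $STS(n)$ has a directed version of codimension at least $\epsilon n^2$. The same lower bound $\epsilon n^2$ holds for the directed version of each of its clonings.*

**Proof:** Let $m\ge9$ be odd. Let $L$ consist of $m$ light elements, let $G$ be a cycle through them, and let $Z=\emptyset$. The only shortcuts are the $m$ domains $D_i$. They occur in the plans (P3), so Theorem 4 applies.

The initial segments lying in $L$ are common to all shortcuts, and each shortcut contributes only a bounded number of other labels. Thus $|C|=O(m)$, and by (3) the construction needs $O(m)$ nodes. Given a large $n$, choose $m$ as large as possible and add plain nodes. Then $m=\Omega(n)$.

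Suppose a tight plan has a label with trace $\{j\}$ at $u_i$. This label has $\tau_i=1$, so by Lemma 2 the plan uses the shortcut $D_i$. The traces at $u_i$ then sum to $\emptyset$, so $u_i$ has a second label with trace $\{j\}$. Thus all $m^2$ pairs $(i,j)$ are locks, and Lemma 3 applies. □

### 5.2 Proof that recognizing common facets is NP-complete

**Theorem 6** *Given an integer inequality that is promised to define a facet of $STS(n)$, it is NP-complete to decide whether its directed version defines a facet of $ATS(n)$. This holds even for coefficients bounded by a polynomial in $n$.*

**Proof:** Under the promise, $n^2-3n+1$ affinely independent tight directed tours certify a positive answer.

For hardness, start with a CNF formula. Add a new variable $z$ to every clause, and add the clause $C^*=(\neg z)$. As in [13], replace each occurrence by its own variable, and tie the copies of a variable together by a cycle of implications. Each literal now occurs once or twice. If it occurs once, repeat it within its clause. The resulting formula $\psi$ is satisfiable exactly when the original is. Every literal occurs exactly twice, and the all-true assignment satisfies every clause except $C^*$.

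*The construction.* Let $I$ consist of $0$, the variables and the clauses of $\psi$. Let $L$ consist of five heavy elements. The set $Z$ contains a heavy element $\eta$, light elements $\zeta,p,q$, and two light elements $o',o''$ for each occurrence $o$ of a literal. The edges of $G$ are:

- $pq$, and $o'o''$ for each occurrence $o$;
- $o_1'o_2'$ for the two occurrences of each literal, called the *edge of that literal*;
- $\zeta j$ for every light element $j\ne\zeta,q$.

This graph is connected and contains a triangle.

Every $Z_i$ contains $\eta$ and $\zeta$. In addition, $Z_0$ contains $p,q$. The set of a clause contains $o',o''$ for its occurrences, and the set of a variable contains $o'$ for its four occurrences.

The ordinary shortcuts are $D_i$, $D_i\setminus\{\eta\}$ and $D_i\setminus\{\zeta\}$, for all $i$. For each $i\neq0$, fix $k_i\in K_i$. There is one more shortcut $D^*$, owned by $0$. It consists of all of $X$ except $p$, $q$, the elements $o',o''$, and the elements $k_i$. By (3), the instance has polynomial size and polynomially bounded coefficients.

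*The inequality is always an STS facet.* The shortcuts $D_i\setminus\{\eta\}$ and $D_i\setminus\{\zeta\}$ occur in tight plans with labels $\{\eta\},\emptyset$ and $\{\zeta\},\emptyset$ at $u_i$, respectively.

For $D^*$, use the all-true assignment. Give every $u_i$ with $i\ne0$ the label $\{k_i\}$. Give each variable the edge of its false literal as its second label. Give each clause other than $C^*$ an edge $o'o''$ for an occurrence of a true literal. Finally, join $u_0$ to $u_{C^*}$ and give $u_0$ the label $\{p,q\}$. This plan is tight by Lemma 2, so Theorem 4 applies. All plans described in this proof have load at most four.

*If $\psi$ is satisfiable, the directed version is a facet.* We check the hypotheses of Theorem 2. The condition on pairs holds by (P4). In each $H_{u_i}$:

- the labels with $\tau_i=2$ are connected to one another by (P2);
- every other label equals, or is adjacent to, its trace, by (P3);
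- $\emptyset$ is adjacent to $\{\eta\}$ and to $\{\zeta\}$, by the plans above;
- for light $j\in D_i\setminus\{\zeta,q\}$, the labels $\{j\}$ and $\{\zeta,j\}$ are adjacent, using the shortcut $D_i\setminus\{\zeta\}$.

It remains only to connect $\{q\}$ in $H_{u_0}$. Repeat the plan for $D^*$ with a satisfying assignment. Now $C^*$ can take an edge $o'o''$ of its own, so it need not be joined to $u_0$. We can then give $u_0$ the labels $\{p\}$ and $\{q\}$. This connects $H_{u_0}$.

*If $\psi$ is unsatisfiable, the directed version is not a facet.* By Lemma 3, it suffices to show that $(0,q)$ is a lock. Suppose a tight plan has a label with trace $\{q\}$ at $u_0$. By Lemma 2, it uses a shortcut owned by $0$, and $u_0$ has a second label with trace
$$\{q\},\qquad\{q,\eta\},\qquad\{q,\zeta\}\qquad\text{or}\qquad\{p\}.$$
The second trace has weight three and is excluded by Lemma 2. The third is impossible, since every label containing both $q$ and $\zeta$ contains $L$.

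In the fourth case the shortcut is $D^*$, and the plan has no edges. The labels at the nodes $u_i$, $i\neq0$, are pairwise disjoint, avoid $D^*$, and have $\tau_i=2$. The only nonempty labels avoiding $D^*$ are singletons and edges of $G$. So each of these labels is either $\{k_i\}$ or an edge of $G$ inside $Z_i\setminus\{\zeta\}$. Each such node therefore holds at least one edge of $G$.

For each variable, choose a literal whose edge it holds, and make that literal false. The edge held by a clause contains $o'$ for some occurrence $o$ in that clause. By disjointness, the variable of $o$ does not hold the edge of the literal of $o$. That literal is therefore true. So $\psi$ is satisfiable, a contradiction.

Only the first case remains, and $(0,q)$ is a lock. □
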